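# A SHORT CONVERGENCE PROOF FOR ALTERNATING MINIMIZATION IN TOTAL VARIATION IMAGE RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

### Abstract.

We give a short, self-contained proof of the convergence theorems of Wang, Yang, Yin and Zhang for their alternating minimization algorithm for total variation deblurring. As in their work, the penalty parameter is fixed, and the null spaces of the blurring and difference operators meet only at zero. The limit is identified at the outset as a point of least objective value in the closure of the sequence of iterates. Two substitutions in one inequality then show that the sequence converges to this point and that the point is a solution. The convergence proof needs no fixed-point theory, subsequence extraction, summation or previously known solution. A second inequality yields finite convergence and the $q$-linear estimates, and one of the factors improves to its square.

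**Key words.** Half-quadratic, alternating minimization, total variation, finite convergence, $q$-linear convergence

**AMS subject classifications.** 68U10, 65K10, 90C25

## 1. Introduction

In this paper we simplify the convergence analysis of a widely used deblurring algorithm. Let $f\in\mathbb R^{n^2}$ be an observed image, $K$ a blurring matrix, and $D_iu\in\mathbb R^2$ the discrete gradient of an image $u$ at pixel $i$. Wang, Yang, Yin and Zhang [12] approximate the TV/$L^2$ model by

$$
\min_{w,u}\ F(w,u)\triangleq\sum_i\|w_i\|+\frac\beta2\sum_i\|w_i-D_iu\|^2+\frac\mu2\|Ku-f\|^2, \tag{1.1}
$$

where $\beta,\mu>0$ are fixed, and they minimize $F$ in $w$ and $u$ by turns. We work throughout under their hypothesis.

**ASSUMPTION 1.** *The only $u$ with $Ku=0$ and $D_iu=0$ for all $i$ is $u=0$.*

Problem (1.1) may still have many solutions. The main result of [12] is that the iterates converge to one of them (Theorem 3.4 there). In addition, certain blocks $w_i$ reach zero in finitely many steps (Theorem 3.5), and the errors obey $q$-linear estimates (Theorem 3.6). We prove all three statements.

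**1.1. Notation.** The vector $w$ and the matrix $D$ stack the blocks $w_i$ and $D_i$ pixel by pixel. We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_M^2=\langle x,Mx\rangle$, and $\rho(\cdot)$ for the spectral radius. For a set $E$ of pixels, $w_E$ and $T_{EE}$ retain both coordinates of every pixel in $E$. An empty matrix has spectral radius zero.

**1.2. Contributions.**

1. We shorten the proof of convergence. The shortest arguments we know need five steps after their basic inequality (see Section 2.3). We replace these steps by one choice of comparison point and a passage to the limit.
2. We derive finite convergence and all three rate estimates from one further inequality. The factor $\sqrt{\rho(T_{EE})}$ of [12] for the image error improves to $\rho(T_{EE})$.

**1.3. Organization.** Section 2 describes the algorithm, records one elementary fact about each of its steps, and reviews earlier proofs. Section 3 proves the three theorems. Section 4, on which nothing else depends, treats the case in which the factors of [12] equal one. Section 5 concludes.

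## 2. Basic algorithm, optimality and related works

**2.1. The algorithm.** For fixed $u$, the best $w_i$ of a given length $s$ points along $D_iu$. Minimizing $s+\frac\beta2(s-\|D_iu\|)^2$ over $s\ge0$ shows that the minimizer of $F(\cdot,u)$ is

$$
w_i=\max\Big\{\|D_iu\|-\frac1\beta,\,0\Big\}\frac{D_iu}{\|D_iu\|}\qquad(w_i=0\text{ if }D_iu=0). \tag{2.1}
$$

For fixed $w$, the function $F(w,\cdot)$ is quadratic with Hessian $\beta M$, where $M\triangleq D^TD+\frac\mu\beta K^TK$. Assumption 1 makes $M$ positive definite. Define

$$
U(w)\triangleq M^{-1}\Big(D^Tw+\frac\mu\beta K^Tf\Big),\qquad \Phi(w)\triangleq F(w,U(w)),\qquad T\triangleq DM^{-1}D^T .
$$

Completing the square gives

$$
F(w,u)=\Phi(w)+\frac\beta2\|u-U(w)\|_M^2. \tag{2.2}
$$

**ALGORITHM 1** ([12]). *Choose any $u^0$. For $k=0,1,\dots$, let $w^{k+1}$ minimize $F(\cdot,u^k)$, and set $u^{k+1}=U(w^{k+1})$.*

**2.2. Consequences of optimality in each step.**

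**PROPOSITION 2.1.** *Let $v=w-w'$ and $x=U(w)-U(w')$. Then*

$$
Mx=D^Tv,\qquad Dx=Tv,\qquad \|x\|_M^2=\langle v,Tv\rangle,\qquad \|Dx\|\le\|x\|_M\le\|v\|.
$$

*Proof.* The identities follow from $x=M^{-1}D^Tv$. The definition of $M$ gives $\|Dx\|\le\|x\|_M$. Hence $\|x\|_M^2=\langle v,Dx\rangle\le\|v\|\,\|x\|_M$. $\square$

The second fact is the usual growth of a strongly convex function away from its minimizer.

**PROPOSITION 2.2.** *If $w^+$ minimizes $F(\cdot,u)$, then for every $w$,*

$$
F(w^+,u)+\frac\beta2\|w^+-w\|^2\le F(w,u).
$$

*Proof.* The function $g=F(\cdot,u)-\frac\beta2\|\cdot-w^+\|^2$ is a sum of norms plus an affine function, so it is convex. Comparing $w^+$ with $w^++t(w-w^+)$ for $0<t\le1$ gives $0\le t\,(g(w)-g(w^+))+\frac\beta2t^2\|w-w^+\|^2$. Divide by $t$ and let $t\to0$. $\square$

**2.3. Related works.** The proof in [12] writes the iteration as a composition of two nonexpansive maps. It determines the equality cases for both maps and uses them to show that a limit point is a fixed point. The iteration is also a proximal gradient method for $\Phi$, so convergence can be quoted from the theory of averaged operators [6]. That moves the work into the quoted theorem.

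The shortest self-contained proofs known to us start from inequality (3.1) below, which is not new. It is a form of the basic proximal gradient inequality [3] and of the three- and four-point properties of Csiszár and Tusnády [7]. Bai, Cassani, Donatelli and Serra-Capizzano [1] use those properties for a continuous version of Algorithm 1. From such an inequality, the customary argument (compare [1] and [2, Chapter 10]) proceeds as follows:

1. Show that a solution exists.
2. Insert it in the inequality to bound the iterates.
3. Sum the inequality to show that the objective values tend to the minimum.
4. Extract a convergent subsequence and show that its limit is a solution.
5. Insert this second solution to obtain convergence of the whole sequence.

We instead minimize $\Phi$ over the closure of the iterates. The resulting point can be inserted immediately, before it is known to be a solution. The nearest idea we know comes from the analysis of steepest descent in [5, 10], where the iterates are compared with points whose value is below that of every iterate. We have not seen the present shortcut in print, although so elementary a device may have been noticed before.

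Lemma 3.2 below is the classical firm nonexpansiveness of shrinkage. Finite convergence results of the kind in Theorem 3.3 go back to Hale, Yin and Zhang [9]. Our count adapts the argument that Garrigos, Rosasco and Villa [8, Theorem 3.9] give for scalar thresholding. No result from these references is assumed in our proofs.

## 3. Convergence Analysis

We begin with the main theorem.

**THEOREM 3.1 (Convergence).** *Under Assumption 1, for fixed $\beta>0$ and any starting point, the sequence $\{(w^k,u^k)\}$ of Algorithm 1 converges to a solution $(w^*,u^*)$ of (1.1).*

*Proof.* Let $k\ge1$, so that $u^k=U(w^k)$, and let $w$ be arbitrary. By (2.2) and Propositions 2.2 and 2.1,

$$
\Phi(w^{k+1})+\frac\beta2\|w^{k+1}-w\|^2\ \le\ F(w,u^k)\ \le\ \Phi(w)+\frac\beta2\|w^k-w\|^2. \tag{3.1}
$$

The function $\Phi$ is continuous and $\Phi(w)\ge\|w\|$, so it attains a minimum on every nonempty closed set. **Let $w^*$ minimize $\Phi$ over the closure of $\{w^k:k\ge1\}$.**

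Take $w=w^*$ in (3.1). Since $\Phi(w^{k+1})\ge\Phi(w^*)$, the distances $\|w^k-w^*\|$ are nonincreasing. Their infimum is zero, because $w^*$ lies in the closure. Hence $w^k\to w^*$ and $u^k\to u^*\triangleq U(w^*)$.

Now fix any $(w,u)$ and let $k\to\infty$ in (3.1). The quadratic terms on the two ends cancel, leaving $F(w^*,u^*)=\Phi(w^*)\le\Phi(w)\le F(w,u)$. $\square$

To prove the two refinements, we introduce the errors and residuals

$$
d^k=w^k-w^*,\qquad e^k=u^k-u^*,\qquad r^k=Du^k-w^{k+1},\qquad r^*=Du^*-w^*.
$$

Proposition 2.1 applies with $(v,x)=(d^k,e^k)$ for every $k\ge1$.

**LEMMA 3.2.** *For every $k\ge0$,*

$$
\|d^{k+1}\|^2\le\langle d^{k+1},De^k\rangle, \tag{3.2}
$$

*and consequently*

$$
\|De^{k+1}\|^2\le\|e^{k+1}\|_M^2\le\|d^{k+1}\|^2\le\|De^k\|^2-\|r^k-r^*\|^2. \tag{3.3}
$$

*Proof.* Apply Proposition 2.2 with $(w^+,u,w)=(w^{k+1},u^k,w^*)$ and with $(w^*,u^*,w^{k+1})$, and add. The only term of $F$ that couples its two arguments is $-\beta\langle w,Du\rangle$. All other terms of $F$ cancel, and (3.2) remains. Since $r^k-r^*=De^k-d^{k+1}$, the last inequality in (3.3) is (3.2) rearranged. The first two are Proposition 2.1. $\square$

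Following [12], let

$$
L=\{i:\|D_iu^*\|<1/\beta\},\qquad E=\{1,\dots,n^2\}\setminus L,\qquad \omega=\min_{i\in L}\big(1/\beta-\|D_iu^*\|\big)>0 .
$$

By (2.1), $w_i^*=0$ for $i\in L$. If $L$ is empty, the next theorem is vacuous and $\omega$ is not needed.

**THEOREM 3.3 (Finite convergence).** *Under Assumption 1, the number of pairs $(k,i)$ with $k\ge1$, $i\in L$ and $w_i^k\ne0$ is at most $\|D(u^0-u^*)\|^2/\omega^2$. If $u^0=U(w^0)$, this bound is at most $\|w^0-w^*\|^2/\omega^2$.*

*Proof.* Summing (3.3) gives $\sum_{k\ge0}\|r^k-r^*\|^2\le\|De^0\|^2$. If $i\in L$ and $w_i^{k+1}\neq0$, then $\|r_i^k\|=1/\beta$ by (2.1), while $\|r_i^*\|=\|D_iu^*\|\le1/\beta-\omega$. Each such pair therefore contributes at least $\omega^2$ to the sum. The last assertion is Proposition 2.1. $\square$

In particular, the same numbers bound how many iterates have $w_L^k\neq0$, which is [12, Theorem 3.5]. The relation $u^0=U(w^0)$ is implicit there, because its recursion (3.4) is used from $k=0$ on. Some such relation is necessary for a bound in terms of $w^0$. For example, if $f=0$ then $(w^*,u^*)=(0,0)$, and one could choose $w^0=w^*$ together with a $u^0$ of large gradient.

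Finally, set $\lambda=\rho(T_{EE})$ and $\sigma=\sqrt{\rho((T^2)_{EE})}$.

**THEOREM 3.4 ($q$-linear estimates).** *Under Assumption 1, $\lambda\le\sigma\le\sqrt\lambda\le1$, and for all sufficiently large $k$,*

1. $\|w_E^{k+1}-w_E^*\|\le\lambda\,\|w_E^k-w_E^*\|$;
2. $\|D(u^{k+1}-u^*)\|\le\sigma\,\|D(u^k-u^*)\|$;
3. $\|u^{k+1}-u^*\|_M\le\lambda\,\|u^k-u^*\|_M$.

*Proof.* For a unit vector $v$, Cauchy–Schwarz and Proposition 2.1 give $\langle v,Tv\rangle\le\|Tv\|\le\langle v,Tv\rangle^{1/2}\le1$. Maximizing over $v$ supported on $E$ orders the constants.

By Theorem 3.3, $d^k$ and $d^{k+1}$ are supported on $E$ for large $k$. Proposition 2.1 and Lemma 3.2 then give

$$
\begin{aligned}
\|d^{k+1}\|^2&\le\langle d^{k+1},Td^k\rangle\le\lambda\|d^{k+1}\|\,\|d^k\|,\\
\|De^{k+1}\|&=\|Td^{k+1}\|\le\sigma\|d^{k+1}\|\le\sigma\|De^k\|,\\
\|e^{k+1}\|_M^2&\le\lambda\|d^{k+1}\|^2\le\lambda\langle d^{k+1},De^k\rangle=\lambda\langle Me^{k+1},e^k\rangle\le\lambda\|e^{k+1}\|_M\|e^k\|_M .
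\end{aligned}
$$

These are the three claims. $\square$

The factors in [12, Theorem 3.6] are $\sigma,\sigma,\sqrt\lambda$, so that theorem follows. This completes the proof of all three results of [12].

## 4. Extensions

*Anisotropic total variation.* No proof in this paper uses the size of the blocks or any structure of $D$ and $K$ beyond Assumption 1. Treating each row of $D$ as a block covers the anisotropic model.

*The case $\lambda=1$.* Suppose that some $x\ne0$ has $Kx=0$ and $D_ix=0$ for all $i\in L$. Then $Dx$ is nonzero, supported on $E$ and fixed by $T$, so $\lambda=\sigma=1$. In this case neither Theorem 3.4 nor its original version gives a contraction. Convergence is nevertheless $q$-linear. This is expected from the error bound for the group lasso [11, 13] and the $q$-linear theory in [4]. We give a direct proof.

**THEOREM 4.1.** *Under Assumption 1, each run of Algorithm 1 has a constant $\theta<1$ such that the three estimates of Theorem 3.4 hold, for all large $k$, with factors $\sqrt\theta,\theta,\theta$.*

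*Proof.* It suffices to find $\theta<1$ with $\|e^{k+1}\|_M\le\theta\|De^k\|$ for large $k$. Estimates 2 and 3 then follow from $\|Dx\|\le\|x\|_M$. Estimate 1 follows from $\|d^{k+1}\|^2\le\langle Me^{k+1},e^k\rangle\le\theta\|e^k\|_M^2\le\theta\|d^k\|^2$.

Suppose there is no such $\theta$, and put $\delta_k=\|De^k\|$. By (3.3), along some subsequence $\delta_k>0$, $\|e^{k+1}\|_M/\delta_k\to1$, and $d^{k+1}/\delta_k$ tends to a vector $v$. It also follows from (3.3) that $\|v\|=1$ and $\|r^k-r^*\|=o(\delta_k)$. Proposition 2.1 gives $\langle v,Tv\rangle=1$ and $\|Tv\|\le1$, so $Tv=v$.

Let $C$ be the set of $w$ such that $w_i=0$ for $i\in L$ and $w_i$ is a nonnegative multiple of $r_i^*$ for $i\in E$. By (2.1), $w^*\in C$, $\|r_i^*\|=1/\beta$ on $E$, and $w_i^{k+1}=\beta\|w_i^{k+1}\|r_i^k$ for all $i$. Define $z_i^k=\beta\|w_i^{k+1}\|r_i^*$. For large $k$ we have $z^k\in C$, and $\|z^k-w^{k+1}\|=o(\delta_k)$. Hence $(z^k-w^*)/\delta_k\to v$.

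Therefore $v_i=0$ on $L$. On $E$, the block $v_i$ is a multiple of $r_i^*$, with a nonnegative coefficient when $w_i^*=0$. Thus $\hat w=w^*+tv$ lies in $C$ for some $t>0$.

Since $Tv=v$, we have $DU(\hat w)=\hat w+r^*$, and formula (2.1) maps this vector to $\hat w$. The run started at $U(\hat w)$ is therefore constant, so $\hat w$ minimizes $\Phi$ by Theorem 3.1. By (3.1), the distances $\|w^k-\hat w\|$ are nonincreasing, and their limit is $t$. Hence $\|d^{k+1}-tv\|\ge t$, that is,

$$
2t\langle d^{k+1},v\rangle\le\|d^{k+1}\|^2\le\delta_k^2 .
$$

Dividing by $\delta_k$ and passing to the limit gives $2t\le0$, a contradiction. $\square$

## 5. Concluding remarks

For a fixed penalty parameter and under Assumption 1, the convergence theory of [12] follows from completing a square in $u$ and from strong convexity in $w$. The main simplification is to choose the limit as the best point in the closure of the iterates. The existence of a solution then comes out of the proof as a consequence. The argument relies on finite dimension, and it does not address continuation with $\beta\to\infty$.

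#### REFERENCES

[1] Z.-J. BAI, D. CASSANI, M. DONATELLI, AND S. SERRA-CAPIZZANO, *A fast alternating minimization algorithm for total variation deblurring without boundary artifacts*, arXiv:1308.6754.

[2] A. BECK, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] A. BECK AND M. TEBOULLE, *A fast iterative shrinkage-thresholding algorithm for linear inverse problems*, SIAM J. Imaging Sci., 2 (2009), pp. 183–202.

[4] J. Y. BELLO-CRUZ, G. LI, AND T. T. A. NGHIA, *On the Q-linear convergence of forward-backward splitting method and uniqueness of optimal solution to Lasso*, arXiv:1806.06333.

[5] R. BURACHIK, L. M. GRAÑA DRUMMOND, A. N. IUSEM, AND B. F. SVAITER, *Full convergence of the steepest descent method with inexact line searches*, Optimization, 32 (1995), pp. 137–146.

[6] P. L. COMBETTES AND V. R. WAJS, *Signal recovery by proximal forward-backward splitting*, Multiscale Model. Simul., 4 (2005), pp. 1168–1200.

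[7] I. CSISZÁR AND G. TUSNÁDY, *Information geometry and alternating minimization procedures*, Statistics and Decisions, Supplement 1 (1984), pp. 205–237.

[8] G. GARRIGOS, L. ROSASCO, AND S. VILLA, *Thresholding gradient methods in Hilbert spaces: support identification and linear convergence*, arXiv:1712.00357.

[9] E. T. HALE, W. YIN, AND Y. ZHANG, *Fixed-point continuation for $\ell_1$-minimization: methodology and convergence*, SIAM J. Optim., 19 (2008), pp. 1107–1130.

[10] K. C. KIWIEL AND K. MURTY, *Convergence of the steepest descent method for minimizing quasiconvex functions*, J. Optim. Theory Appl., 89 (1996), pp. 221–226.

[11] P. TSENG, *Approximation accuracy, gradient methods, and error bound for structured convex optimization*, Math. Program., 125 (2010), pp. 263–295.

[12] Y. WANG, J. YANG, W. YIN, AND Y. ZHANG, *A new alternating minimization algorithm for total variation image reconstruction*, SIAM J. Imaging Sci., 1 (2008), pp. 248–272.

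[13] Z. ZHOU AND A. M.-C. SO, *A unified approach to error bounds for structured convex optimization problems*, arXiv:1512.03518.
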